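\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Id}{\mathrm{Id}}

\title{Rough Bessel model with attracting drift:\\ well-posedness, ergodicity and estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
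We prove that the Bessel equation driven by a fractional Brownian motion with $H<1/2$ and reflected at zero has a unique solution for every real drift coefficient, including the negative ones. This follows from a path-by-path well-posedness theorem for equations with Harrison--Reiman reflection in an orthant and nondegenerate additive fractional noise of any index $H\in(0,1)$. The drift may blow up at the faces like $x^{-\gamma}$, with either sign and with matching bounds on its derivatives, for any $\gamma<1/H-1$. This is the whole subcritical range, and the theorem fails at its endpoint. For a negative coefficient, the rough Bessel process is ergodic, and we find the stretched exponential order of its convergence to equilibrium. For known Hurst index and volatility, we construct a drift estimator that is strongly consistent for every real coefficient.
\end{abstract}

\section{Introduction}

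Away from zero, the Bessel process of dimension $k$ follows the stochastic differential equation
\[
    dX(t)=\frac{a}{X(t)}dt+dW(t),\qquad a=\frac{k-1}{2}.
\]
Its nature changes when $a$ becomes negative. For $0<k<1$, the integral $\int ds/X(s)$ diverges at the zeros of $X$ and has to be replaced by a principal value, and for $k\le0$ the process cannot leave the origin. See \cite[Chapter XI]{RY} and \cite{Bertoin,MPY}.

Stochastic volatility modeling has led to versions of this process in which $W$ is replaced by a fractional Brownian motion $B^H$. The case $H>1/2$ was treated in \cite{HNS}. For $H<1/2$ and $a>0$, the \emph{rough Bessel process} was constructed as a monotone limit in \cite{MY19,MR}, and \cite{ST} extends the construction to a time-dependent coefficient. Mishura and Yurchenko-Tytarenko \cite{MY} proved that the process is continuous and estimated its parameters. It satisfies
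\begin{equation}\label{eq:bessel}
    X(t)=x_0+a\int_0^t\frac{ds}{X(s)}+\sigma B^H(t)+R(t),\qquad X(t)\ge0,
\end{equation}
where $R$ is non-decreasing and can grow only when $X=0$. They also pointed out that no ergodic properties of the model were known, which is an obstacle to drift estimation.

All of these fractional constructions need the drift to be repulsive. If $a<0$, the drift amplifies differences between solutions, and it is unclear whether a solution can leave zero at all. Scaling suggests that it can. At small scales the noise dominates a drift of size $x^{-\gamma}$ exactly when
\begin{equation}\label{eq:subcritical}
    \gamma<\gamma_H:=\frac1H-1
\end{equation}
(see \cite{GG} for such scaling arguments), and for $\gamma=1$ this means $H<1/2$.

The theory of regularization by noise does not reach this threshold for such drifts. Catellier and Gubinelli \cite{CG} prove path-by-path uniqueness for drifts of Besov--H\"older regularity greater than $1-1/(2H)$. For a singularity $x^{-\gamma}$ this requires $\gamma<1/(2H)-1$, which is $H<1/4$ in the Bessel case. The same restriction is present in the work of Gassiat and M\k{a}dry \cite{GM} on reflected equations, which is the closest to ours, and in the theory of particle systems of \cite{GLM}. Without reflection, Butkovsky and Mytnik \cite{BM} obtain weak uniqueness for regularity greater than $1/2-1/(2H)$, which corresponds to $H<1/3$, and one-dimensional strong uniqueness in a part of that range. The results on integrable drifts in \cite{BLM,BLMa} do not cover the non-integrable function $1/x$.

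The drifts in those papers may be irregular everywhere. We show that when the singularity lies on the reflecting boundary, the correct threshold is \eqref{eq:subcritical}.
\begin{itemize}
    \item Our main result, Theorem \ref{th:main}, concerns equations in $\R_+^d$ with Harrison--Reiman reflection, nondegenerate additive noise and a drift that obeys the bounds \eqref{eq:class} with $\gamma<\gamma_H$. It gives existence, path-by-path uniqueness and Lipschitz dependence on the initial value, outside a null set that does not depend on the drift. For $H<1/2$, it follows that \eqref{eq:bessel} and the reflected fractional Dyson model are well-posed for all $a\in\R$. Conversely, for the drift $ax^{-\gamma}$ with $a<0$ and $\gamma\ge\gamma_H$, there is no global solution with an absolutely convergent drift integral (Theorem \ref{th:sharp}).

    \item For $H<1/2$, equation \eqref{eq:bessel} has a stationary solution if and only if $a<0$. This solution is mixing, and every other solution merges with it in finite time. The logarithm of the total variation distance to equilibrium is of exact order $-t^{1-2H}$ (Theorem \ref{th:ergodic}).

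    \item The drift estimator of \cite{MY} converges to $\max\{a,0\}$. For known $H<1/2$ and $\sigma$, we add a correction that makes it strongly consistent for all $a\in\R$ (Theorem \ref{th:estimator}).
\end{itemize}

The main new tool is a pathwise inequality of Hardy type. For \eqref{eq:bessel} it says that, for any $0<\kappa<1-2H$,
\[
    \int_s^t\frac{du}{X(u)\big(X(u)+R(t)-R(s)\big)}\le C(\omega)(t-s)^\kappa
\]
for all solutions and all short intervals in $[0,T]$ at once. Thus the derivative of the drift is integrable between two reflections. If two solutions differ on some interval, the upper one is not reflected there. The reflection term of the lower one is then controlled by their difference, and the inequality closes a Gronwall-type argument.

Section \ref{sec:construction} establishes the inequality, the well-posedness theorem and its sharpness. Ergodic properties are studied in Section \ref{sec:ergodic} and applied to estimation in Section \ref{sec:drift}. Appendix \ref{app} contains a divergence result needed at the critical exponent.

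\section{Rough Bessel processes with a drift of either sign}\label{sec:construction}

\subsection{Reflected equations}

In this section $H\in(0,1)$, $d\ge1$ and $B=\Sigma B^H$, where $\Sigma$ is an invertible $d\times d$ matrix and $B^H$ consists of $d$ independent standard fractional Brownian motions.

\begin{notation}
We write $|z|$ for the $\ell^1$-norm of a vector and $|E|$ for the Lebesgue measure of a set. For an interval $I$, the symbols $f(I)$, $\osc_I f$ and $\Var_I f$ denote the increment, the oscillation and the total variation of $f$ over $I$.
\end{notation}

We use two standard facts about the noise. For $\lambda<H$ and $T>0$, the $\lambda$-H\"older constant of $B$ on $[0,T]$ has moments of all orders. Also, by the spectral representation, a continuous compactly supported function $f$ with $f(0)=0$ belongs to the Cameron--Martin space of a two-sided scalar fractional Brownian motion if
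\begin{equation}\label{eq:CM}
    \int_\R|\widehat f(\xi)|^2|\xi|^{1+2H}d\xi<\infty,
\end{equation}
and its squared norm is a constant multiple of this integral.

Fix a $d\times d$ matrix $Q$ with zero diagonal such that $\overline Q:=(|Q_{ij}|)$ has spectral radius less than $1$. Let $\mathcal S\subset\{1,\dots,d\}$, and let $w\colon[s,t]\to\R^d$ be continuous with $w(s)\in\R^d_+$. A continuous pair $(Z,R)$ solves the \emph{Skorokhod problem with input $w$ and constraints $\mathcal S$} if
\[
    Z=w+(\Id-Q)R,\qquad R(s)=0,\qquad R_i\equiv0\ \text{ for } i\notin\mathcal S,
\]
and, for $i\in\mathcal S$, we have $Z_i\ge0$, $R_i$ is non-decreasing and $\int Z_i\,dR_i=0$. Unless stated otherwise, $\mathcal S=\{1,\dots,d\}$.

This problem has a unique solution, and $w\mapsto(Z,R)$ is Lipschitz in the uniform norm with a constant depending only on $Q$ \cite{HR,DI}. Indeed, the equivalent system $R_i(u)=\max_{v\le u}((QR)_i(v)-w_i(v))^+$, $i\in\mathcal S$, is a fixed point equation for a contraction in a weighted uniform norm. Comparison with a constant input gives, on every subinterval $I$,
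\begin{equation}\label{eq:osc}
    |R(I)|+\osc_I Z\le C_Q\osc_I w.
\end{equation}
Here and below, $C_Q$ denotes constants that depend only on $Q$.

For $\gamma,K>0$, let $\mathcal D(\gamma,K)$ be the class of $b\in C^1((0,\infty)^d;\R^d)$ such that
\begin{equation}\label{eq:class}
    |b(z)|\le K\Big(1+\sum_{i=1}^d z_i^{-\gamma}\Big),\qquad |\partial_i b(z)|\le K\big(1+z_i^{-\gamma-1}\big),\quad i=1,\dots,d.
\end{equation}
Changing one coordinate at a time, we obtain
\begin{equation}\label{eq:bdiff}
    |b(z)-b(\tilde z)|\le K|z-\tilde z|+\frac K\gamma\sum_{i=1}^d|z_i^{-\gamma}-\tilde z_i^{-\gamma}|.
\end{equation}
We extend $b$ to the boundary of the orthant as an arbitrary finite Borel function. Theorem \ref{th:hardy} will show that this choice plays no role.

\begin{definition}\label{def:solution}
Fix a path of $B$, a time $s\ge0$ and $z\in\R^d_+$. A \emph{solution} on $[s,T]$ of
\begin{equation}\label{eq:general}
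    Z(t)=z+\int_s^t b(Z(u))du+B(t)-B(s)+(\Id-Q)R(t)
\end{equation}
is a continuous pair $(Z,R)$ with $\int_s^T|b(Z(u))|du<\infty$ that solves the Skorokhod problem with input $z+\int_s^\cdot b(Z(u))du+B-B(s)$.
\end{definition}

No adaptedness is required, so uniqueness in this class is path-by-path uniqueness.

\subsection{Time spent near the boundary}

Let $N\ge2$ and $T\ge1$ be integers. The \emph{intervals of level $k$} are the intervals $[jr,(j+1)r]\subset[0,T]$ with integer $j$ and $r=N^{-k}$. Each of them has $N$ \emph{children} of level $k+1$. For such an interval $J=[s,s+r]$, an index $i$ and $z\in\R_+^d$, solve the Skorokhod problem on $J$ with input $z+B-B(s)$ and constraints $\{j:j\ne i\}$. Denote the $i$th coordinate of the resulting path $Z$ by $F_{J,i,z}$. For $d=1$ this is just $z+B-B(s)$.

The next lemma bounds the number of children on which such a path has a minimum close to zero. It is essential that the bound does not depend on $N$. The Gaussian decomposition in its proof is a classical way to obtain densities of extrema, see \cite{DLS}.

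\begin{lemma}\label{lem:children}
Let $\alpha\in(H,1)$ and $p\ge1$. There is an integer $m=m(\alpha,p,H,d)\ge2$ with the following property. For all $N$ and $T$ there is a random integer $k_0\ge0$ with $\E N^{pk_0}<\infty$ such that, for all intervals $J$ of level $k\ge k_0$, all $i$ and all $z\in\R_+^d$, at most $m$ children $J'$ of $J$ satisfy
\begin{equation}\label{eq:near}
    \Big|\min_{J'}F_{J,i,z}\Big|\le|J|^\alpha.
\end{equation}
\end{lemma}

\begin{proof}
Choose an integer $l$ with $l(\alpha-H)>d+1+p$ and put $m=2l$.

\textbf{Step 1: fixed $J$, $i$ and $z$.} Let $J=[s,s+r]$ and $F=F_{J,i,z}$. Since $\Sigma$ is invertible, $B_i$ is the sum of a linear combination of $(B_j)_{j\ne i}$ and a nonzero multiple of a fractional Brownian motion independent of $(B_j)_{j\ne i}$. The reflection terms entering $F$ depend only on $(z_j,B_j)_{j\ne i}$. Hence
\[
    r^{-H}F(s+ru)=cW(u)+g(u),\qquad u\in[0,1],
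\]
where $c=c(\Sigma,i)>0$, $W$ is a standard fractional Brownian motion, and $g$ is a continuous process independent of $W$.

Let $J_1,\dots,J_l$ be pairwise disjoint children that do not contain $s$. Take $f_1,\dots,f_l\in C_c^\infty(0,\infty)$ such that $f_n$ equals $1$ on $(J_n-s)/r$ and $0$ on the other $l-1$ rescaled intervals. By \eqref{eq:CM}, these are linearly independent Cameron--Martin functions. Projecting onto their span, we get $W=\sum_n\zeta_nf_n+W^\perp$, where $\zeta$ is a nondegenerate Gaussian vector independent of $(W^\perp,g)$. Now
\[
    r^{-H}\min_{J_n}F=c\zeta_n+\min_{(J_n-s)/r}(cW^\perp+g),
\]
and $\zeta$ has a bounded density. Conditioning on $(W^\perp,g)$ gives
\[
    \Prob\Big(\big|\min_{J_n}F\big|\le2r^\alpha,\ n=1,\dots,l\Big)\le Cr^{l(\alpha-H)}.
\]
There are finitely many rescaled configurations, so $C$ can be taken independent of $J$, $i$, $z$ and the children. Among any $2l$ children, the second, fourth, \dots, $2l$th form a family of the above kind. Therefore, with probability at least $1-Cr^{l(\alpha-H)}$, at most $m$ children satisfy \eqref{eq:near} with $2r^\alpha$ on the right.

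\textbf{Step 2: all $J$, $i$ and $z$.} Take a union bound over $J$ of level $k$, over $i$, and over $z\in[0,1]^d\cap r\mathbb Z^d$. Exclude also the event that $C_Q\osc_JB\ge1/2$ for some $J$ of level $k$, with $C_Q$ from \eqref{eq:osc}. Its probability decays faster than any power of $r$. In total we have excluded an event $E_k$ with $\Prob(E_k)\le Cr^{l(\alpha-H)-d-1}$.

Suppose that $E_k$ does not occur and that $k$ exceeds a suitable deterministic bound. Moving $z\in[0,1]^d$ to the nearest grid point changes $F$ by at most $C_Qr\le r^\alpha$, so the assertion holds on $[0,1]^d$. By \eqref{eq:osc}, a coordinate that starts from a value at least $1$ stays above $1/2$ on $J$. So if $z_i>1$, no child satisfies \eqref{eq:near}, and replacing $z_j$ by $\min\{z_j,1\}$ for all $j\ne i$ does not change $F$. This proves the assertion at level $k$. Since $\sum_kN^{pk}\Prob(E_k)<\infty$, the lemma follows.
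\end{proof}

Let $\Omega_0$ be the event on which $B$ is locally H\"older continuous of every order below $H$, and $k_0<\infty$ for all rational $\alpha$ and all integer $p,N,T$. Then $\Prob(\Omega_0)=1$, and $\Omega_0$ is determined by $B$ and $Q$ alone.

\begin{theorem}\label{th:hardy}
Let $0<\gamma<\gamma_H$, $0<\kappa<1-H(1+\gamma)$, $\beta>H$ and $T\in\mathbb N$. There are a number $\chi>0$ and a random variable $\Gamma$, finite on $\Omega_0$ and with moments of all orders, such that the following holds on $\Omega_0$. Let $I\subset[0,T]$ be a closed interval with $0<|I|\le1$. Let $(Z,R)$ solve the Skorokhod problem on $I$ with input $B+A$, where
\[
    |A(v)-A(u)|\le L(v-u)^\beta+U(v)-U(u),\qquad u<v\text{ in }I,
\]
for some $L\ge1$ and some continuous non-decreasing $U$. Then, for each $i$, $Z_i>0$ almost everywhere on $I$ and
\begin{equation}\label{eq:hardy}
    \int_I\frac{du}{Z_i(u)^\gamma\big(Z_i(u)+R_i(I)+U(I)\big)}\le\Gamma L^\chi|I|^\kappa.
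\end{equation}
\end{theorem}

\begin{proof}
Put $q=(1+\gamma)/(1-\kappa)$, so that $1+\gamma<q<1/H$. As $|I|\le1$, we may decrease $\beta$ and assume that $H<\beta<1/q$. Fix a rational $\alpha\in(H,\beta)$ and an integer $p\ge1$. Take $m$ from Lemma \ref{lem:children}, and then choose $N$ so large that
\begin{equation}\label{eq:N}
    m\le N^{1-q\beta},\qquad 2m\le N^\beta.
\end{equation}
Write $\eta=R_i(I)+U(I)$. Fix $y\in(0,1]$ and define $k_y\ge0$ by $N^{-(k_y+1)\beta}<y\le N^{-k_y\beta}$. Let $n_k$ be the number of intervals of level $k$ that meet
\[
    E_y:=\{u\in I:Z_i(u)\le y\}.
\]

\textbf{Step 1: a recursion for $n_k$.} Let $k<k_y$ and $r=N^{-k}$. Call an interval $J=[s,s+r]$ of level $k$ \emph{good} if $J\subset I$ and $R_i(J)+U(J)\le r^\beta$. At most $4+\eta N^{k\beta}$ intervals of level $k$ meet $I$ and are not good.

On a good interval, $Z$ solves the Skorokhod problem with constraints $\{j:j\ne i\}$ and input
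\[
    Z(s)+(B-B(s))+(A-A(s))+(R_i-R_i(s))(\Id-Q)e_i,
\]
where $e_i$ is the $i$th basis vector. The last two terms are bounded by $C_QLr^\beta$, so $\sup_J|Z_i-F_{J,i,Z(s)}|\le C_QLr^\beta$. If a child $J'$ meets $E_y$, then $0\le\min_{J'}Z_i\le y\le r^\beta$. This is where the constraint $Z_i\ge0$ is used. It follows that
\[
    \Big|\min_{J'}F_{J,i,Z(s)}\Big|\le C_1Lr^\beta,
\]
where $C_1\ge1$ depends only on $Q$. Let $k_1$ be the least $k\ge k_0$ with $C_1LN^{-k\beta}\le N^{-k\alpha}$. With $\chi=1/(\beta-\alpha)$, we have $N^{k_1}\le N^{k_0+1}(C_1L)^\chi$. Lemma \ref{lem:children} now yields
\[
    n_{k+1}\le mn_k+N\big(4+\eta N^{k\beta}\big),\qquad k_1\le k<k_y.
\]

\textbf{Step 2: the measure of $E_y$.} For $k\le k_1$, trivially $n_k\le TN^{k_1}$. Iterating the recursion and using $4\le 2m\le N^\beta$, we find
\[
    n_k\le(TN^{k_1}+4N)\big(m^k+\eta N^{k\beta}\big),\qquad k\le k_y.
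\]
Take $k=k_y$ and $r=N^{-k_y}$. By \eqref{eq:N},
\[
    |E_y|\le rn_{k_y}\le(TN^{k_1}+4N)\big(r^{q\beta}+\eta r^{1-\beta}\big).
\]
Since $r^\beta\le Ny$ and $1-\beta>(q-1)\beta$, this gives
\begin{equation}\label{eq:occupation}
    |E_y|\le My^{q-1}(y+\eta),\qquad M:=N^q(TN^{k_1}+4N).
\end{equation}
In particular, $Z_i>0$ almost everywhere.

\textbf{Step 3: integration.} Let $\delta=|I|^{1/q}$. The set $\{Z_i>\delta\}$ contributes at most $|I|\delta^{-1-\gamma}=|I|^\kappa$ to the integral in \eqref{eq:hardy}. By \eqref{eq:occupation}, the set $\{y/2<Z_i\le y\}$ contributes at most $2^{1+\gamma}My^{q-1-\gamma}$. The sum over $y=2^{-j}\delta$, $j\ge0$, is a constant multiple of $M\delta^{q-1-\gamma}=M|I|^\kappa$.

Thus \eqref{eq:hardy} holds with a variable $\Gamma_p$ that is a constant multiple of $N^{k_0}$ and so has a finite $p$th moment. As $\chi$ does not depend on $p$, we can take $\Gamma=\inf_p\Gamma_p$.
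\end{proof}

\begin{remark}
As $q\uparrow1/H$, the two powers of $y$ in \eqref{eq:occupation} approach $y^{1/H}$ and $y^{1/H-1}$. They correspond to Molchan's two-sided and one-sided persistence exponents \cite{Molchan}, although the proof does not use those results.
\end{remark}

\subsection{Existence and uniqueness}

Fix $0<\gamma<\gamma_H$, $K>0$, $T\in\mathbb N$ and $0<\kappa<1-H(1+\gamma)$. We begin with bounds that hold for every possible solution.

\begin{proposition}\label{prop:apriori}
Let $0<p<\gamma_H$. There is a random variable $C$, finite on $\Omega_0$ and with moments of all orders, such that the following holds on $\Omega_0$. If $b\in\mathcal D(\gamma,K)$ and $(Z,R)$ solves \eqref{eq:general} on $[s,T]$, then, for all $i$ and all intervals $I\subset[s,T]$ with $|I|\le1$,
\begin{equation}\label{eq:apriori}
    \int_I\frac{du}{Z_i(u)^\gamma\big(Z_i(u)+R_i(I)\big)}\le C|I|^\kappa,\qquad \int_s^TZ_i(u)^{-p}du\le C.
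\end{equation}
The variable $C$ does not depend on $b$, $s$, $z$ or the solution.
\end{proposition}

\begin{proof}
Choose $\lambda\in(0,H)$ with $\beta:=\lambda+\kappa>H$, and let $S(t)=\int_s^t|b(Z(u))|du$. For $x,\delta>0$ and $\eta\ge0$,
\[
    x^{-\gamma}\le\delta^{-\gamma}+\frac{\delta+\eta}{x^\gamma(x+\eta)}.
\]
Take $\delta=|I|^H$ and apply Theorem \ref{th:hardy} with $U=S$ and $L=1$. This gives
\begin{equation}\label{eq:negative}
    \int_IZ_i^{-\gamma}du\le|I|^{1-\gamma H}+\Gamma|I|^\kappa\big(|I|^H+R_i(I)+S(I)\big).
\end{equation}
By \eqref{eq:osc}, $R_i(I)\le C_Q(\Lambda|I|^\lambda+S(I))$, where $\Lambda$ is the $\lambda$-H\"older constant of $B$ on $[0,T]$. Since $1-\gamma H>\beta$, condition \eqref{eq:class} implies
\[
    S(I)\le C_2|I|^\beta+C_2|I|^\kappa S(I),
\]
where $C_2\ge1$ is a polynomial in $\Gamma$ and $\Lambda$. As $S(I)$ is finite, we get $S(I)\le2C_2|I|^\beta$ whenever $C_2|I|^\kappa\le1/2$. After subdivision, $S(I)\le C_3|I|^\beta$ for all $|I|\le1$, where $C_3\ge1$ is bounded by a polynomial in $C_2$.

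We can now apply Theorem \ref{th:hardy} again, with $U=0$ and $L=C_3$. This proves the first bound. The second follows from \eqref{eq:negative}, written with $p$ in place of $\gamma$ and with a corresponding $\kappa$, and from the bounds on $R_i(I)$ and $S(I)$. All constants are polynomially bounded in variables that have moments of all orders.
\end{proof}

The next lemma is deterministic. It is close to the known comparison results for Harrison--Reiman reflection, see \cite{KW}, and we give a direct proof.

\begin{lemma}\label{lem:variation}
Let $(Z,R)$ and $(\tilde Z,\tilde R)$ solve Skorokhod problems on $I=[s,t]$ whose inputs differ by a function $g$ of bounded variation. Then $\Delta=Z-\tilde Z$ and $V=R-\tilde R$ satisfy
\[
    \Var_I\Delta+\Var_IV\le C_Q\big(|\Delta(s)|+\Var_Ig\big).
\]
\end{lemma}

\begin{proof}
We have $\Delta_i=V_i+h_i$ with $h_i=g_i-(QV)_i$. Since $\Delta_i$ is continuous and of bounded variation, the measure $d\Delta_i$ vanishes on $\{\Delta_i=0\}$ and $d|\Delta_i|=\sgn(\Delta_i)d\Delta_i$. On $\{\Delta_i=0\}$ we therefore have $|dV_i|=|dh_i|$. On $\{\Delta_i>0\}$ we have $Z_i>0$, so $dV_i=-d\tilde R_i\le0$. In the same way, $dV_i\ge0$ on $\{\Delta_i<0\}$. In all three cases,
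\[
    d|\Delta_i|+|dV_i|\le|dh_i|.
\]
Hence the numbers $v_i=\Var_IV_i$ satisfy $v_i\le|\Delta_i(s)|+\Var_Ig_i+(\overline Qv)_i$. The matrix $(\Id-\overline Q)^{-1}=\sum_n\overline Q^{\,n}$ has nonnegative entries, which gives the bound for $V$. The bound for $\Delta=g+(\Id-Q)V$ follows.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{th:main}
Let $H\in(0,1)$, and let $\Sigma$ and $Q$ be as above. On $\Omega_0$, the following statements hold for all $0<\gamma<1/H-1$, $K>0$, $0\le s<T$, $b\in\mathcal D(\gamma,K)$ and $z\in\R_+^d$.
\begin{itemize}
    \item[1)] Equation \eqref{eq:general} has exactly one solution $(Z,R)$ on $[s,T]$.
    \item[2)] Let $(\tilde Z,\tilde R)$ be the solution with drift $\tilde b\in\mathcal D(\gamma,K)$ and initial value $\tilde z$. Then
    \begin{multline}\label{eq:stability}
        \sup_{[s,T]}|Z-\tilde Z|+\Var_{[s,T]}(R-\tilde R)+\int_s^T|b(Z)-\tilde b(\tilde Z)|du\\
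        \le C\Big(|z-\tilde z|+\int_s^T|b(\tilde Z)-\tilde b(\tilde Z)|du\Big),
    \end{multline}
    where $C<\infty$ depends only on the path of $B$ and on $H,Q,\gamma,K,T$.
    \item[3)] Let $Z_\varepsilon$ be the solution with the Lipschitz drift $b_\varepsilon(x)=b(x_1+\varepsilon,\dots,x_d+\varepsilon)$ and initial value $z$. For every $\nu\in(0,1]$ with $\gamma+\nu<\gamma_H$,
    \[
        \sup_{[s,T]}|Z_\varepsilon-Z|=O(\varepsilon^\nu),\qquad\varepsilon\downarrow0.
    \]
\end{itemize}
For deterministic $b$ and $z$, the solution is adapted to the completed filtration of $B-B(s)$.
\end{theorem}

\begin{proof}
We may assume that $T$ is an integer, since Proposition \ref{prop:apriori} and Step 1 below apply without change to solutions on subintervals of $[0,T]$. We will use the elementary inequality
\begin{equation}\label{eq:elementary}
    x^{-\gamma}-(x+\eta)^{-\gamma}\le\frac{(1+\gamma)\eta}{x^\gamma(x+\eta)},\qquad x,\eta>0.
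\end{equation}

\textbf{Step 1: stability and uniqueness.} Take any two solutions as in 2), and put $\Delta=Z-\tilde Z$ and $V=R-\tilde R$. For $I=[t,t+h]\subset[s,T]$ with $h\le1$, set
\[
    G=\int_I|b(Z)-\tilde b(\tilde Z)|du<\infty,\qquad\Theta=|\Delta(t)|+G.
\]
By Lemma \ref{lem:variation},
\begin{equation}\label{eq:theta}
    \sup_I|\Delta|+\Var_I\Delta+\Var_IV\le C_Q\Theta.
\end{equation}
Fix $i$ and let $e$ run over the connected components of $\{u\in I:\Delta_i(u)\ne0\}$. Put
\[
    \eta_e=\sup_e|\Delta_i|+\Var_eV_i.
\]
The left endpoint of $e$ is either $t$ or a zero of $\Delta_i$. So \eqref{eq:theta} gives $\sum_e\eta_e\le C_Q\Theta$.

Suppose that $\Delta_i>0$ on $e$. Then $Z_i>0$ on $e$, so $R_i$ is constant there and $\tilde R_i(e)=\Var_eV_i\le\eta_e$. Moreover, $\tilde Z_i<Z_i\le\tilde Z_i+\eta_e$ on $e$. By \eqref{eq:elementary} and Proposition \ref{prop:apriori},
\[
    \int_e|Z_i^{-\gamma}-\tilde Z_i^{-\gamma}|du\le(1+\gamma)\eta_e\int_e\frac{du}{\tilde Z_i^\gamma\big(\tilde Z_i+\tilde R_i(e)\big)}\le C\eta_eh^\kappa.
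\]
If $\Delta_i<0$ on $e$, the same argument applies with the two solutions exchanged. Summing over $e$ and $i$ and using \eqref{eq:bdiff} and \eqref{eq:theta}, we arrive at
\[
    G\le\int_I|b(\tilde Z)-\tilde b(\tilde Z)|du+Ch^\kappa\big(|\Delta(t)|+G\big).
\]
If $Ch^\kappa\le1/2$, then $\Theta\le2|\Delta(t)|+2\int_I|b(\tilde Z)-\tilde b(\tilde Z)|du$. Together with \eqref{eq:theta}, this is \eqref{eq:stability} on $I$. The admissible length $h$ does not depend on $t$ or on the solutions, so finitely many iterations prove \eqref{eq:stability}. Uniqueness is the case $\tilde b=b$, $\tilde z=z$.

\textbf{Step 2: existence.} The function $b_\varepsilon$ belongs to $\mathcal D(\gamma,K)$ and is Lipschitz on $\R_+^d$. Picard iteration gives a solution $(Z_\varepsilon,R_\varepsilon)$, which is a continuous non-anticipating functional of $B-B(s)$. Let $0<\varepsilon'<\varepsilon\le1$. From \eqref{eq:bdiff}, \eqref{eq:elementary} and $\varepsilon/(x_i+\varepsilon)\le(\varepsilon/x_i)^\nu$ we get
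\[
    |b_\varepsilon(x)-b_{\varepsilon'}(x)|\le C\varepsilon^\nu\Big(1+\sum_ix_i^{-\gamma-\nu}\Big).
\]
By the second bound in \eqref{eq:apriori} with $p=\gamma+\nu$, the right-hand side of \eqref{eq:stability} for $Z_\varepsilon$ and $Z_{\varepsilon'}$ is at most $C\varepsilon^\nu$. Hence $(Z_\varepsilon,R_\varepsilon)$ converges uniformly to some $(Z,R)$ at this rate, and $b_\varepsilon(Z_\varepsilon)$ converges in $L^1[s,T]$.

Fatou's lemma and \eqref{eq:apriori} give $\int_s^TZ_i^{-\gamma}du<\infty$. So $Z(u)$ lies in the open orthant for almost all $u$, and the $L^1$-limit equals $b(Z)$. By continuity of the Skorokhod map, $(Z,R)$ solves \eqref{eq:general}. Adaptedness passes to the limit.
\end{proof}

The choice $d=1$, $Q=0$, $b(x)=a/x$ and $\gamma=1$ gives the process we are after.

\begin{corollary}\label{cor:bessel}
Let $H<1/2$ and $\sigma>0$. With probability $1$, equation \eqref{eq:bessel} has a unique solution on $[0,\infty)$ for all $a\in\R$ and $x_0\ge0$. For each $T$, the map $(x_0,a)\mapsto X\in C[0,T]$ is locally Lipschitz.
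\end{corollary}

\begin{remark}\label{rem:same}
For $a,x_0>0$, this solution is the rough Bessel process $X^H$ of \cite{MY}. Indeed, by \cite[Section 2]{MY}, $X^H$ is continuous and nonnegative, $1/X^H$ is locally integrable, and \eqref{eq:bessel} holds with a remainder that is locally constant on $\{X^H>0\}$. Fatou's lemma, applied to the approximating drifts on an arbitrary interval, shows that this remainder is non-decreasing.
\end{remark}

Theorem \ref{th:main} also applies to Dyson's model, the multivariate Bessel process of type $A$. For Brownian noise and repulsive interaction, this model was constructed by reflection methods in \cite{CL}. Rough noise allows an attraction of any strength.

\begin{corollary}\label{cor:dyson}
Let $H<1/2$, $\sigma>0$, $n\ge2$, and let $B^H_1,\dots,B_n^H$ be independent. With probability $1$, for all $a\in\R$ and all ordered initial values, there is a unique continuous solution $X_1\le\dots\le X_n$ on $[0,\infty)$ of
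\[
    X_j(t)=X_j(0)+\sum_{k\ne j}\int_0^t\frac{a\,du}{X_j(u)-X_k(u)}+\sigma B_j^H(t)+\frac{R_{j-1}(t)-R_j(t)}2 .
\]
Here the integrals converge absolutely, $R_0=R_n=0$, and each other $R_j$ is continuous, non-decreasing, starts from $0$ and grows only when $X_j=X_{j+1}$.
\end{corollary}

\begin{proof}
The gaps $Z_j=X_{j+1}-X_j$ satisfy \eqref{eq:general} with $d=n-1$ and nondegenerate noise. The only nonzero entries of $Q$ are $Q_{j,j\pm1}=1/2$, so its spectral radius is $\cos(\pi/n)<1$. Each component of the drift is a linear combination of the functions $(z_j+\dots+z_k)^{-1}$, so the drift lies in some $\mathcal D(1,K)$. These functions are integrable along $Z$ by \eqref{eq:apriori}. The gaps and the sum $\sum_jX_j=\sum_jX_j(0)+\sigma\sum_jB_j^H$ determine the particles.
\end{proof}

\subsection{The critical exponent}

From now on, $d=1$ and $B=\sigma B^H$ with $\sigma>0$. Let
\[
    \rho(t)=-\min_{[0,t]}B,\qquad Y(t)=B(t)+\rho(t).
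\]
A solution $X$ of \eqref{eq:general} started at time $0$ satisfies
\begin{equation}\label{eq:compare}
    X\le\max\{X(0)+B,\,Y\}\quad\text{if }b\le0,\qquad\quad X\ge Y\quad\text{if }b\ge0.
\end{equation}
For the first inequality, integrate the equation from the last zero of $X$ before $t$, or from $0$ if there is none. For the second, integrate it from the time at which $B$ attains its minimum on $[0,t]$.

Proposition \ref{prop:divergence} in the appendix states that, almost surely, $Y^{-\gamma_H}$ is not integrable over any interval on which $\rho$ increases. If $b\le0$, then $X(t)\le Y(t)$ as soon as $\rho(t)\ge X(0)$. Hence, almost surely, every solution on $[0,T]$ with $b\le 0$ satisfies
\begin{equation}\label{eq:diverges}
    \int_0^TX(t)^{-\gamma_H}dt=\infty\qquad\text{whenever }\rho(T)>X(0).
\end{equation}

\begin{theorem}\label{th:sharp}
Let $H\in(0,1)$ and $b(x)=ax^{-\gamma}$ with $a<0$ and $\gamma\ge1/H-1$. With probability $1$, for all $x_0\ge0$ and all $T$ with $x_0+\min_{[0,T]}B<0$, there is no solution on $[0,T]$ that starts from $x_0$, in the sense of Definition \ref{def:solution}. In particular, for $a<0$, equation \eqref{eq:bessel} has a global solution in this sense if and only if $H<1/2$.
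\end{theorem}

\begin{proof}
Suppose that $X$ is a solution. Theorem \ref{th:hardy}, with any admissible exponents and $U=\int_0^\cdot|b(X)|du$, shows that $X>0$ almost everywhere. So $\int_0^TX^{-\gamma}dt<\infty$. Since $x^{-\gamma_H}\le1+x^{-\gamma}$, this contradicts \eqref{eq:diverges}. The last claim follows from $\inf_{t\ge0}B(t)=-\infty$ and Corollary \ref{cor:bessel}.
\end{proof}

\section{Ergodic properties}\label{sec:ergodic}

Let $H<1/2$ and extend $B=\sigma B^H$ to a two-sided process. By stationarity of increments, Theorem \ref{th:main} applies to all initial times $s\in\R$. Denote by $X^{s,x}$ the solution of \eqref{eq:bessel} started from $x$ at time $s$. By uniqueness, two solutions that meet coincide afterwards. In particular, solutions preserve their order.

The drift $a/x$ vanishes at infinity, so the dissipativity used in the ergodic theory of \cite{Hairer} is not available. We let the initial time tend to $-\infty$, as in Loynes' construction for queues \cite{Loynes}. In this section $c$ and $C$ are positive deterministic constants, which may depend on $H$, $a$, $\sigma$ and $x_0$. Fernique's theorem and self-similarity give
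\begin{equation}\label{eq:fernique}
    \Prob\big(\osc_{[0,t]}B\ge x\big)\le C\exp(-cx^2t^{-2H}),\qquad t,x>0.
\end{equation}
In particular, $B(t)=o(\sqrt{|t|})$ almost surely as $|t|\to\infty$.

\begin{lemma}\label{lem:excursion}
Let $a<0$, and let a solution $X$ be positive on $(g,t]$. Then
\[
    \max\Big\{\max_{[g,t]}X,\ \sqrt{|a|(t-g)}\Big\}\le X(g)+\osc_{[g,t]}B.
\]
\end{lemma}

\begin{proof}
Denote the right-hand side by $M$. There is no reflection on $[g,t]$ and the drift is negative, so $X\le M$ there. Consequently, $0\le X(t)\le M-|a|(t-g)/M$.
\end{proof}

\begin{theorem}\label{th:ergodic}
Let $H<1/2$. If $a\ge0$, every solution of \eqref{eq:bessel} tends to infinity in probability, so none is stationary. If $a<0$, the following statements hold.
\begin{itemize}
    \item[1)] The limit $\overline X(t)=\lim_{s\to-\infty}X^{s,0}(t)$ exists almost surely and is a stationary mixing solution on $\R$.
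    \item[2)] Almost surely, every solution on $[0,\infty)$ coincides with $\overline X$ after a finite time. In particular, all stationary solutions have the same law.
    \item[3)] The law $\pi$ of $\overline X(0)$ satisfies, for all large $x$,
    \[
        \exp(-Cx^{2-4H})\le\pi((x,\infty))\le\exp(-cx^{2-4H}).
    \]
    For $p>0$, the integral $\int x^{-p}\pi(dx)$ is finite if and only if $p<1/H-1$.
    \item[4)] For deterministic $x_0\ge0$, the process $X=X^{0,x_0}$ satisfies, for all large $t$,
    \[
        \exp(-Ct^{1-2H})\le d_{TV}\big(\operatorname{Law}X(t),\pi\big)\le\exp(-ct^{1-2H}).
    \]
    The same bounds hold for the distance between the laws of the paths $X(t+\cdot)$ and $\overline X$ on $[0,\infty)$.
\end{itemize}
\end{theorem}

\begin{proof}
If $a\ge0$, then $X(t)\ge Y(t)$ by \eqref{eq:compare}. The variable $Y(t)$ has the law of $t^HY(1)$, and $Y(1)>0$ almost surely (see \eqref{eq:persistence}). This proves the first claim. Now let $a=-\theta<0$.

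\textbf{Step 1: the stationary solution.} Define
\[
    \ell(t)=\sup\big\{u\ge0:\sqrt{\theta u}\le\osc_{[t-u,t]}B\big\}.
\]
Almost surely, $\ell(t)$ is finite for all $t$. By \eqref{eq:fernique}, for $u\ge1$,
\begin{equation}\label{eq:ell}
    \Prob(\ell(0)>u)\le\sum_{j\ge0}\Prob\Big(\osc_{[-2^{j+1}u,0]}B\ge\sqrt{\theta2^ju}\Big)\le C\exp(-cu^{1-2H}).
\end{equation}
Let $s'<s\le t-\ell(t)$, and let $g$ be the last zero of $X^{s',0}$ in $[s',t]$. Lemma \ref{lem:excursion} gives $g\ge t-\ell(t)\ge s$. By monotonicity, $0\le X^{s,0}(g)\le X^{s',0}(g)=0$, so the two solutions agree from time $g$ on. Thus $\overline X$ exists and equals $X^{s,0}$ on $[t,\infty)$ for every $s\le t-\ell(t)$. In particular, it is a solution.

The value $\overline X(t)$ is a measurable functional of $(B(t+u)-B(t))_{u\le0}$, and the functional does not depend on $t$. The increments of $B$ form a stationary Gaussian system with an absolutely continuous spectral measure, and such a system is mixing. This proves 1).

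Lemma \ref{lem:excursion} also gives $\overline X(0)\le\osc_{[-\ell(0),0]}B\le\sqrt{\theta\ell(0)}$. The upper tail bound in 3) now follows from \eqref{eq:ell}.

\textbf{Step 2: coalescence.} Let $X$ be a solution on $[0,\infty)$ and let $\tau$ be its first meeting time with $\overline X$. If $\tau>t$, the larger of the two solutions is positive on $[0,t]$. Lemma \ref{lem:excursion} then gives
\[
    \sqrt{\theta t}\le X(0)+\overline X(0)+\osc_{[0,t]}B.
\]
This fails for large $t$, so $\tau<\infty$. If $X$ is stationary, the laws of $X$ and $\overline X$ are therefore at distance at most $\Prob(\tau>t)$ for every $t$, which proves 2). If $X(0)=x_0$, the displayed event has probability at most $C\exp(-ct^{1-2H})$ by Step 1 and \eqref{eq:fernique}. This proves both upper bounds in 4).

\textbf{Step 3: negative moments.} By stationarity, $T\int x^{-p}\pi(dx)=\E\int_0^T\overline X^{-p}dt$. For $p<\gamma_H$ this is finite by Proposition \ref{prop:apriori}, whose bound is uniform in the initial value. In particular, $\overline X(0)>0$ almost surely. If the moment were finite for some $p\ge\gamma_H$, then $\overline X^{-\gamma_H}$ would be locally integrable almost surely, contrary to \eqref{eq:diverges}.

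\textbf{Step 4: the lower tail bound.} Since $\overline X(0)>0$ and $B(t)=o(\sqrt t)$, we can choose $M_0$ so that
\[
    E=\big\{\overline X(0)+B(t)+M_0\sqrt t>0\text{ for all }t\ge0\big\}
\]
has probability at least $1/2$. We regard $E$ as a set of paths of $B$. Take a compactly supported function $\psi$ that vanishes on $(-\infty,0]$, equals $\sqrt t$ on $[0,1]$ and is smooth on $(0,\infty)$. Then $\widehat\psi(\xi)=O(|\xi|^{-3/2})$, so \eqref{eq:CM} holds because $H<1/2$. For $u>0$, the function
\[
    f_u(t)=(M_0+2\theta+1)\sqrt u\,\psi(t/u)
\]
has squared Cameron--Martin norm $Cu^{1-2H}$. The Cameron--Martin formula and the Cauchy--Schwarz inequality give
\[
    \Prob(B-f_u\in E)\ge\Prob(E)^2\exp(-Cu^{1-2H}).
\]
The shift by $f_u$ does not affect negative times, so it does not change $\overline X(0)$. Hence, if $B-f_u\in E$, then $\overline X(0)+B(t)>(2\theta+1)\sqrt t$ on $[0,u]$. On this event $\overline X(t)>\sqrt t$ throughout $[0,u]$. Indeed, at a first time $t\le u$ of equality we would have
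\[
    \overline X(t)\ge\overline X(0)+B(t)-\theta\int_0^t\frac{dv}{\sqrt v}>\sqrt t.
\]
Thus $\pi((\sqrt u,\infty))\ge\frac14\exp(-Cu^{1-2H})$, which completes 3).

\textbf{Step 5: the lower bound on the distance.} By \eqref{eq:compare}, $X(t)\le x_0+\osc_{[0,t]}B$. For $M\ge1$ and $t>4x_0^2$, Step 4 and \eqref{eq:fernique} give
\[
    \pi\big((M\sqrt t,\infty)\big)-\Prob\big(X(t)>M\sqrt t\big)\ge\tfrac14e^{-CM^{2-4H}t^{1-2H}}-Ce^{-cM^2t^{1-2H}},
\]
with constants independent of $M$. Fix $M$ with $cM^2>CM^{2-4H}$. The first term then dominates for large $t$. Finally, the distance between the laws of the paths is at least the distance between their marginals.
\end{proof}

\section{Drift parameter estimation}\label{sec:drift}

Suppose that the solution of \eqref{eq:bessel} with $H<1/2$, $x_0>0$ and unknown $a\in\R$ is observed continuously on $[0,T]$. Write
\[
    \mathcal I(T)=\int_0^T\frac{dt}{X(t)}.
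\]
For $a>0$, it is proved in \cite[Section 4]{MY} that $X(T)/\mathcal I(T)\to a$ almost surely. By Remark \ref{rem:same}, this result applies to our process.

Let $\mu_H=\int x^{-1}\pi(dx)$, where $\pi$ is the stationary law for $a=-1$ and $\sigma=1$. This constant depends only on $H$, and $0<\mu_H<\infty$ by Theorem \ref{th:ergodic}. We do not have a closed formula for it. Define
\begin{equation}\label{eq:estimator}
    \widehat a(T)=\frac{X(T)}{\mathcal I(T)}-\sigma^{1/H}\left(\frac{\mathcal I(T)}{\mu_HT}\right)^{1/H-2}.
\end{equation}

\begin{remark}
The estimator uses $H$ and $\sigma$, and both are determined by the path on $[0,1]$. Indeed, for every $a\in\R$, the function $X-\sigma B^H$ is continuous and of bounded variation. This is the only property needed in \cite[Section 3]{MY} for the consistency of the quadratic variation estimators of $H$ and, given $H$, of $\sigma$.
\end{remark}

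\begin{theorem}\label{th:estimator}
Let $H<1/2$, $\sigma>0$ and $x_0>0$. For every $a\in\R$, with probability $1$,
\[
    \frac{X(T)}{\mathcal I(T)}\to\max\{a,0\}\qquad\text{and}\qquad\widehat a(T)\to a,\qquad T\to\infty.
\]
\end{theorem}

\begin{proof}
For $a>0$, the first limit is the result quoted above. For $a\le0$, \eqref{eq:compare} gives
\[
    0\le\frac{X(T)}{\mathcal I(T)}\le\frac{(\max_{[0,T]}X)^2}T\le\frac{(x_0+\osc_{[0,T]}B)^2}T\to0.
\]
It remains to show that the term subtracted in \eqref{eq:estimator} tends to $\max\{-a,0\}$.

Let $a<0$ and put $\xi_a=(\sigma^{1/H}/|a|)^{H/(1-2H)}$. By self-similarity, the process $t\mapsto\xi_a^{-1}X((\xi_a/\sigma)^{1/H}t)$ solves \eqref{eq:bessel} with drift coefficient $-1$ and volatility $1$. Theorem \ref{th:ergodic} and Birkhoff's theorem give
\begin{equation}\label{eq:LLN}
    \frac{\mathcal I(T)}T\to\frac{\mu_H}{\xi_a}\quad\text{a.s.}
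\end{equation}
The subtracted term therefore tends to $\sigma^{1/H}\xi_a^{2-1/H}=|a|$.

Let $a\ge0$, and let $X'$ be the solution started from $0$ with a coefficient $a'<0$. By \eqref{eq:compare}, $X\ge Y\ge X'$. Hence $\limsup_{T\to\infty}\mathcal I(T)/T\le\mu_H/\xi_{a'}$. Letting $a'\uparrow0$ along a sequence, we obtain $\mathcal I(T)/T\to0$.
\end{proof}

\begin{remark}
If $a<0$ and the reflection term is also observed, one can use $\tilde a(T)=(X(T)-x_0-R(T))/\mathcal I(T)$. Its error equals $\sigma B^H(T)/\mathcal I(T)$. By \eqref{eq:LLN}, $T^{1-H}(\tilde a(T)-a)$ converges in law to $\mathcal N(0,\sigma^2\xi_a^2/\mu_H^2)$.
\end{remark}

\appendix

\section{Divergence at the critical exponent}\label{app}

Recall that $\rho(t)=-\min_{[0,t]}B$ and $Y=B+\rho$. We may take $\sigma=1$. The following result was used in \eqref{eq:diverges}.

\begin{proposition}\label{prop:divergence}
Let $H\in(0,1)$. With probability $1$, $\int_s^tY(u)^{-\gamma_H}du=\infty$ for all $0\le s<t$ such that $\rho(t)>\rho(s)$.
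\end{proposition}

For $H<1/2$ we need a persistence bound without logarithmic losses. The exponent is due to Molchan \cite{Molchan}. The bound follows from the exact asymptotics of M\"onch \cite{Monch}, which Hashorva and Novikov \cite{HN} extended to all $H$. We include a short proof of the part that we use.

\begin{lemma}
Let $W$ be a two-sided standard fractional Brownian motion with $H<1/2$. There is a constant $C$ such that
\begin{equation}\label{eq:persistence}
    p(y):=\Prob\Big(\max_{[-1,0]}W\le y\Big)\le Cy^{\gamma_H},\qquad y>0.
\end{equation}
\end{lemma}

\begin{proof}
Put $h=y^{1/H}$, $M_-=\max_{[-1,0]}W$ and $M_+=\max_{[0,h]}W$. By stationarity of increments and self-similarity,
\begin{equation}\label{eq:flux}
    \E(M_+-M_-)^+=\big((1+h)^H-1\big)\E M_-\le Ch.
\end{equation}
For $v\le0$ we have
\begin{equation}\label{eq:cov}
    \E[W(v)W(h)]=\tfrac12\big(|v|^{2H}+h^{2H}-(|v|+h)^{2H}\big)\in[0,y^2/2].
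\end{equation}
So the Cameron--Martin formula gives $\E[e^{-W(h)/y};M_-\le y]\le e^{1/2}p(2y)$. Write $W(h)/y=\zeta+\xi$, where $\zeta$ is the conditional expectation given $(W(v))_{v\le0}$. The centered Gaussian variable $\xi$ is independent of $(W(v))_{v\le0}$. Its variance is positive by the moving average representation, and it does not depend on $h$ by scaling. As $\E e^{-\xi}\ge1$,
\[
    \E[e^{-\zeta};M_-\le y]\le e^{1/2}p(2y).
\]

Suppose that $p(2y)\le2^{\gamma_H}p(y)$. By Markov's inequality, there is a constant $c_0=c_0(H)$ with $\Prob(\zeta\ge-c_0,M_-\le y)\ge p(y)/2$. If this event occurs and $\xi\ge c_0+2$, then $M_+-M_-\ge y$. So \eqref{eq:flux} gives $p(y)\le C'h/y=C'y^{\gamma_H}$.

We have shown that $\varphi(y)=y^{-\gamma_H}p(y)$ satisfies $\varphi(y)\le\max\{C',\varphi(2y)\}$ for all $y>0$. Since $\varphi\le1$ on $[1,\infty)$, it is bounded.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:divergence}]
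By continuity of $\rho$, it is enough to treat fixed rational $0<s<t$. Let $M(u,h)=B(u)-\min_{[u,u+h]}B$. Then $\rho(u+h)-\rho(u)=(M(u,h)-Y(u))^+$, and so
\begin{equation}\label{eq:rho}
    \rho(t)-\rho(s)=\lim_{h\downarrow0}\frac1h\int_s^t\big(M(u,h)-Y(u)\big)^+du.
\end{equation}
Write $O(y)=|\{u\in[s,t]:Y(u)\le y\}|$.

\textbf{Case 1: $H\ge1/2$.} By the modulus of continuity of $B$, there is a random $\Lambda>0$ such that $M(u,h)\le y:=\Lambda h^H\sqrt{\log(1/h)}$ for all $u\le t$ and small $h$. The integral in \eqref{eq:rho} is then at most $yO(y)$. If $\rho(t)>\rho(s)$, it follows that, for some random $c>0$ and all small $y$,
\[
    O(y)\ge cy^{\gamma_H}\big(\log(1/y)\big)^{-1/(2H)}.
\]
Since $1/(2H)\le1$, we get $\int_s^tY^{-\gamma_H}du=\gamma_H\int_0^\infty y^{-\gamma_H-1}O(y)dy=\infty$.

\textbf{Case 2: $H<1/2$.} For fixed $u$, the process $W(v)=B(u)-B(u+v)$ is a fractional Brownian motion, with $Y(u)=\max_{[-u,0]}W$ and $M(u,h)=\max_{[0,h]}W$. By \eqref{eq:cov}, its values at negative and positive times are nonnegatively correlated. Slepian's inequality, applied to $W$ and to a process with independent copies of its two halves, gives
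\[
    \Prob\big(Y(u)\le y,\ M(u,h)>x\big)\le\Prob\big(Y(u)\le y\big)\,\Prob\big(M(u,h)>x\big).
\]
Let $L>0$ and $u\in[s,t]$. Using \eqref{eq:persistence}, scaling and $H(\gamma_H+1)=1$, we obtain
\begin{align*}
    \E\big[(M(u,h)-Y(u))^+;\,&M(u,h)>Lh^H\big]\\
    &=\int_0^\infty\Prob\big(Y(u)\le y,\ M(u,h)>\max\{y,Lh^H\}\big)dy\\
    &\le C_sh\int_0^\infty x^{\gamma_H}\Prob\big(\rho(1)>\max\{x,L\}\big)dx=:h\,\epsilon(L),
\end{align*}
where $\epsilon(L)\to0$ as $L\to\infty$.

Let $E$ be the event that $\int_s^tY^{-\gamma_H}du<\infty$. The times $u$ with $M(u,h)\le Lh^H$ contribute to the expression under the limit in \eqref{eq:rho} at most
\[
    Lh^{H-1}O(Lh^H)\le L^{1+\gamma_H}\int_s^tY(u)^{-\gamma_H}\mathbf 1_{\{Y(u)\le Lh^H\}}du,
\]
which tends to $0$ on $E$. Fatou's lemma now gives $\E[\rho(t)-\rho(s);E]\le(t-s)\epsilon(L)$ for every $L$. Hence $\rho(t)=\rho(s)$ almost surely on $E$.
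\end{proof}

\end{document}
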